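\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sparse Linear Contextual Bandits with Adversarial Contexts:\\ A Smoothed Analysis that Perturbs Only the Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a $k$-armed linear contextual bandit with an $s$-sparse parameter in $\R^p$, regret $\tilde O(\sqrt{skT})$ is attainable with unlimited computation. Known polynomial-time algorithms either need well-conditioned contexts or have regret of order $\sqrt{pT}$ or $T^{3/4}$. Existing smoothed analyses create good conditioning by adding noise to every coordinate of every context. We leave the contexts and the support to an oblivious adversary, and perturb only the $s$ nonzero coefficients, once, by Gaussians of size $\sigma$. In the multi parameter setting with intercepts, we obtain regret $(pkT)^{o(1)}\sqrt{skT}/\sigma$ in polynomial time for every context sequence, with a lower bound that matches in $s$, $k$ and $T$. In the single parameter setting with binary or other discrete contexts, we obtain $(pkT)^{o(1)}s\sqrt{kT}/\sigma$. Both results rest on a polynomial-time online regression algorithm whose total truncated squared error is $(pT)^{o(1)}s/\sigma$ on every sequence of examples, in any order.
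\end{abstract}

\section{Introduction}

In a linear contextual bandit, a learner sees $k$ contexts $x_1^t,\dots,x_k^t\in\R^p$ in each round $t=1,\dots,T$, picks an arm $i^t$, and receives the reward $f_{i^t}^t+\omega^t$. The mean reward is $f_i^t=\ip{x_i^t}{\theta^*}$ in the single parameter setting. In the multi parameter setting every arm has its own linear model. The regret is
\[
\Reg(T)=\sum_{t=1}^T\Big(\max_i f_i^t-f_{i^t}^t\Big).
\]
When only $s\ll p$ coefficients are nonzero, the regret should depend on $s$ instead of $p$. This is possible statistically: the sparse forecaster of \cite{ger13}, inserted in the reduction of \cite{fr20}, gives $\tilde O(\sqrt{skT})$ for arbitrary contexts. That forecaster, which also underlies \cite{aps12}, has no known polynomial-time implementation.

Sivakumar, Wu and Banerjee \cite{swb20} approached the difficulty of exploiting structure efficiently through the smoothed analysis of \cite{kmrw18}. They add $N(0,\sigma^2I)$ noise to every context and analyze a greedy algorithm with a preconditioned estimator. For sparse parameters their bound is $\tilde O(\sqrt{sT}/\sigma)$. The perturbation uses $Tkp$ Gaussians and destroys any sparsity or discreteness in the contexts. If it is to be no larger than the unit-norm contexts themselves, then $\sigma^2\le 1/p$, and the bound is at best $\tilde O(\sqrt{spT})$.

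We show that efficient learning needs no randomness in the contexts. An adversary fixes a support $S$ of size $s\ge1$, a vector $\bar\theta\in[-1,1]^p$ supported on $S$, and all contexts $x_i^t\in[-1,1]^p$. Nature then draws
\begin{equation}\label{eq:model}
\theta_j^*=\bar\theta_j+\sigma g_j\quad(j\in S),\qquad \theta_j^*=0\quad(j\notin S),
\end{equation}
where $0<\sigma\le1$ and the $g_j$ are independent standard Gaussians. This is a zero-preserving perturbation in the sense of Spielman and Teng \cite{st04}. The noise variables $\omega^t$ are centered, $1$-sub-Gaussian, and independent of each other and of $g$. We normalize rewards by $\E(f_i^t)^2\le1$.

Write
\[
\Lambda=\log(pkT),\qquad F=\exp\big(\Lambda^{2/3}\log^{1/3}\Lambda\big)=(pkT)^{o(1)}.
\]
In the multi parameter setting, where each arm also has a perturbed intercept and $s$ counts all perturbed coefficients, we give a polynomial-time algorithm with
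\begin{equation}\label{eq:main}
\E\,\Reg(T)\le F^{O(1)}\,\frac{\sqrt{skT}}{\sigma}
\end{equation}
for every context sequence (Theorem~\ref{thm:multi}). No algorithm can improve on $\sqrt{skT}$ in this model (Proposition~\ref{prop:lower}). In the single parameter setting without intercepts, we obtain $F^{O(1)}s\sqrt{kT}/\sigma$ for discrete contexts and $F^{O(1)}(sk/\sigma)^{1/3}T^{2/3}$ for arbitrary ones (Theorem~\ref{thm:single}). These results compare with earlier work as follows.
\begin{enumerate}
\item Without conditions on the contexts, the polynomial-time bounds known to us are $\tilde O(\sqrt{pT})$, which ignores sparsity \cite{clrs11}, and order $T^{3/4}$, from exponentiated gradient \cite{kw97} combined with \cite{fr20}. Lasso-based bandit algorithms assume a compatibility or eigenvalue condition \cite{bb20,hlw20,oiz21}, or obtain one by perturbing the contexts \cite{swb20,lwwlc20}. Our contexts may be arbitrarily ill conditioned, may be tailored to $S$ and $\bar\theta$, and need not come from a distribution.
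\item The main ingredient is an online regression algorithm with total error $F^{O(1)}s/\sigma$ (Theorem~\ref{thm:online}). The efficient online methods known to us guarantee only order $p\log T$ or $\sqrt T$, and we know of no way for them to profit from \eqref{eq:model}.
\item The closest result on regression is by Chandrasekaran, Meka and Stavropoulos \cite{cms25}, who also move the randomness from the design to the parameter. They allow any design and any coefficient values, and take the support uniformly at random. Their algorithm sees all $n$ examples at once and has average error $\mathrm{poly}(s)/\sqrt n$, up to logarithms. We allow any support, predict each example before seeing later ones, and reach nearly $s/(\sigma n)$. Other preconditioners need structure in the design \cite{kkmr21,kkmr24}. For worst-case parameters, finding a good sparse fit is hard \cite{zwj14,fkt15}.
\item Our model does not contain that of \cite{kmrw18,swb20}. Their adversary is adaptive and their algorithms are greedy. Our adversary is oblivious, and we explore in a small fraction of the rounds.
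\end{enumerate}

Section~\ref{sec:overview} explains the ideas. Sections~\ref{sec:single} and~\ref{sec:multi} treat the two settings, and Section~\ref{sec:conc} lists what remains open. The proofs are in the appendices.

{\bf Notation.} The letters $c,c_0$ denote absolute constants, and $c$ may change between occurrences. We write $A\lesssim B$ for $A\le F^cB$. The symbol $\|\cdot\|$ is the Euclidean norm or the operator norm. We assume that $\Lambda$ exceeds a large absolute constant, which can be arranged by increasing $T$. Running time counts arithmetic operations and Gaussian draws.

\section{Overview of Main Technical Results}\label{sec:overview}

{\bf Shortening the columns.} Suppose the columns of a design have norms $a_j$. An $\ell_1$-type forecaster has total squared error about $\sum_j|\theta_j^*|a_j$, with no further assumption. Usually $a_j\approx\sqrt T$, which gives the slow rate. We subtract from each example a linear combination of earlier examples, chosen so that the columns in $S$ keep norm $F^{O(1)}/\sigma$. This is a left preconditioner, like the Puffer transformation \cite{jr15} used in \cite{swb20}. Ours is lower triangular, so it works online, and it is learned from the labels.

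{\bf Tests and weights.} The preconditioner shortens the columns that carry large weight. When a column becomes long, we test its correlation with the labels and multiply its weight by $F$ if it passes. The preconditioned columns are spread over many directions, so only a small total weight can pass. A weight starts at $1/p$, so it can be raised only about $\Lambda/\log F$ times. The update is in the spirit of Winnow \cite{lit88} and of reweighted minimum norm methods \cite{gr97}.

{\bf Keeping the perturbation unspent.} A column in $S$ can fail its test through cancellation. The perturbation makes this unlikely, as long as the preconditioner does not encode $\theta_j^*$ too precisely. An online method that is updated after every example has no such protection. We therefore run $N$ levels side by side. Each level sees the labels through less artificial noise than the one below, and its preconditioner depends only on lower levels. Given the lower levels, $\theta^*$ is exactly Gaussian, with precision determined by the column norms. Using noise to limit adaptivity is an idea from \cite{dfhprr15}, and tracking the cost per coordinate resembles \cite{fz21}.

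{\bf The subpolynomial factor.} Let $Q$ be the ratio between consecutive noise levels. A passed test lets a column grow by a factor $O(Q)$. Failed tests cost a factor $\Lambda^{O(1)}$ per level in expectation. With $N\approx\Lambda/\log Q$ levels, the total is $Q^{O(\Lambda/\log F)}\Lambda^{O(N)}$, which is $F^{O(1)}$ for our choice of $Q$.

{\bf Regret.} We train only on forced samples, so the design does not depend on $g$. The randomness left in the parameter then has a second use: near ties between arms are unlikely even conditionally on what the preconditioner has seen. As a result, an error $\eta$ costs about $\eta^2$ in regret, instead of $|\eta|$. This gives the rate $\sqrt T$.

\section{Single Parameter Regret Analysis}\label{sec:single}

Algorithm~\ref{alg:bandit} is the usual greedy rule with forced samples, as in \cite{lz07}. Its predictor is constructed in Section~\ref{sec:online}.

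\begin{algorithm}[h]
\caption{Greedy with forced samples at rate $\gamma$}\label{alg:bandit}
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE Score each arm by the prediction of Algorithm~\ref{alg:cascade} at $x_i^t$.
\STATE With probability $\gamma$, play a uniformly random arm and feed its context and reward to Algorithm~\ref{alg:cascade}.
\STATE Otherwise play an arm of highest score and leave the predictor unchanged.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The following lemma converts squared errors into regret.

\begin{lemma}[Margin Condition]\label{lem:margin}
Let $(f_i,\eta_i)_{i\le k}$ be jointly Gaussian, possibly degenerate, and let $0<\rho\le1$. Suppose that each difference $f_i-f_{i'}$ either vanishes identically or has variance at least $\rho^2$. If $\hat\imath$ maximizes $f_i+\eta_i$, then
\[
\E\min\Big\{1,\max_i f_i-f_{\hat\imath}\Big\}\le\frac{c\Lambda^3}{\rho}\sum_{i=1}^k\E\min\{1,\eta_i^2\}+\frac1T .
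\]
\end{lemma}

\subsection{Online Prediction}\label{sec:online}

Let $x^1,\dots,x^T\in[-1,1]^p$ be any fixed sequence of rows. In round $t$ the predictor sees $x^t$, outputs $\hat y^t$, and then sees
\[
y^t=\ip{x^t}{\theta^*}+\epsilon^t+\omega^t .
\]
The misspecification $\epsilon^t$ may be any function of $\omega^1,\dots,\omega^{t-1}$. Any $\Lambda\ge\log(pT)$ can be used here. Set
\[
q=\lceil\Lambda^{1/3}\log^{2/3}\Lambda\rceil,\quad Q=2^q,\quad N=\lceil2\Lambda/q\rceil,\quad M=N(q+1),\quad \nu=F^{c_0},\quad \kappa_\ell=Q^{\ell-N}/\nu .
\]
The constant $c_0\ge1$ is fixed in the proof. Note that $Q^N\ge pT$, $M\le c\Lambda$, $Q\lesssim1$ and $\Lambda^N\lesssim1$.

{\bf Levels.} Each row travels up through levels $0,1,\dots,N$. A level may \emph{accept} a row that it receives, and may \emph{forward} an accepted row to the next level. For each accepted row, level $\ell$ forms a transformed row $z_\ell^t\in\R^p$, a transformed label $y_\ell^t$ and a forecast $m_\ell^t$. Level $0$ accepts and forwards everything, with
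\[
z_0^t=\kappa_0x^t,\qquad y_0^t=\kappa_0y^t,\qquad m_0^t=0 .
\]
Sequences at level $\ell$ are indexed by the rows that it accepts. Let $a_{\ell,j}(t)$ be the norm of the column $z_{\ell,j}$ up to round $t$, and let
\[
\pi_{\ell,j}(t)=\max\{1,a_{1,j}(t),\dots,a_{\ell,j}(t)\},\qquad \pi_{0,j}(t)=1 .
\]
When $\pi_{\ell,j}$ first reaches $2^b$, for an integer $b\ge0$, level $\ell$ issues a \emph{ticket} $(j,b)$ with a permanent weight $w_\ell(j,b)$. The tickets $(j,0)$ are issued in round $0$ with weight $1/p$. Let $W_\ell$ be the total weight that level $\ell$ ever issues.

{\bf Filter.} Given feature vectors $\psi^t$, the least mean squares filter $G$ maps a scalar sequence $v$ to its prediction residuals. It starts from $u=0$ and performs
\begin{equation}\label{eq:lms}
(Gv)^t=v^t-\ip{u}{\psi^t},\qquad u\leftarrow u+(Gv)^t\,\psi^t .
\end{equation}
Thus $G$ is a lower triangular matrix with unit diagonal. Level $\ell$ has its own filter $G_\ell$, which acts on sequences restricted to the rows accepted by level $\ell$.

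{\bf Forecaster.} Level $\ell\ge1$ keeps a vector $\lambda$ with $P=2p(M+1)$ coordinates $(j,b,\pm)$, $0\le b\le M$, each initially $1/P$. For an accepted row, put $\chi^t_{j,b,\pm}=\pm2^{-b}z_{\ell,j}^t$ if $b=\lceil\log_2\max\{1,a_{\ell,j}(t)\}\rceil$, and $\chi^t_{j,b,\pm}=0$ otherwise. The forecast is $m_\ell^t=\ip{\lambda}{\chi^t}$. Given a residual $r\in[-\Lambda,\Lambda]$, the forecaster multiplies $\lambda$ coordinatewise by $1+r\chi^t/(2\Lambda)$.

\begin{algorithm}[h]
\caption{Filter cascade: update in round $t$}\label{alg:cascade}
\begin{algorithmic}[1]
\FOR{$\ell=1,\dots,N$}
\IF{level $\ell-1$ forwarded the row}
\STATE For each ticket $\tau=(j,b)$ of level $\ell-1$, set
\[
v_\tau^t=z_{\ell-1,j}^t\,\one\{2^b\le\pi_{\ell-1,j}(t)<4Q\,2^b\},\qquad
\phi_{\ell,\tau}^t=2^{-b}\sqrt{w_{\ell-1}(\tau)}\;v_\tau^t .
\]
Both are zero for tickets not yet issued. Accept the row if $\|\phi_\ell^t\|\le1/2$.
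\ENDIF
\IF{the row is accepted}
\STATE Obtain the feature $\psi_\ell^t$ of $G_\ell$ from $\phi_\ell^t$ by zeroing the tickets issued in round $t$.
\STATE Extend by one entry the sequences
\[
z_{\ell,j}=QG_\ell z_{\ell-1,j},\quad y_\ell=QG_\ell y_{\ell-1},\quad \bar m_\ell=QG_\ell m_{\ell-1},\quad h_\tau=QG_\ell v_\tau .
\]
\STATE Compute $m_\ell^t$ and the \emph{release} $\tilde y_\ell^t=y_\ell^t+\xi_\ell^t$, with a fresh $\xi_\ell^t\sim N(0,1)$.
\STATE Let $r_\ell^t$ be $\tilde y_\ell^t-m_\ell^t$ clipped to $[-\Lambda,\Lambda]$, and update the forecaster with it.
\STATE Forward the row if $|\tilde y_\ell^t-m_\ell^t|\le\Lambda$.
\ENDIF
\FOR{each ticket $(j,b)$ that level $\ell$ issues in round $t$}
\STATE Let $b'=\lfloor\log_2\pi_{\ell-1,j}(t)\rfloor$. If $b'\ge b$, set $w_\ell(j,b)=w_{\ell-1}(j,b)$.
\STATE If $b'<b$, \emph{test} the ticket. Take the \emph{parent} $\tau=(j,\max\{0,b-q-2\})$, let $h$ be $h_\tau$ up to round $t$, and set
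\[
w_\ell(j,b)=\begin{cases}F\,w_{\ell-1}(\tau)&\text{if }|\ip{h}{\tilde y_\ell-\bar m_\ell}|>\Lambda\|h\|\quad\text{(pass)},\\ w_{\ell-1}(j,b')&\text{otherwise}\quad\text{(fail)}.\end{cases}
\]
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

{\bf Prediction.} Before $y^t$ is revealed, compute $\psi_\ell^t$, $z_\ell^t$, $m_\ell^t$, $\bar m_\ell^t$ and $h_\tau^t$ as though every level accepted and forwarded the row. These \emph{tentative} values do not involve $y^t$, because $\psi_\ell^t$ omits the new tickets. They equal the actual values whenever level $\ell$ accepts the row. The tentative top label has the form $y_N^t=y^t/\nu-o^t$ with $o^t$ known. We predict
\[
\hat y^t=\nu\,(m_N^t+o^t).
\]

The first property of the cascade is deterministic. Let $\Phi_\ell$ be the matrix whose rows are the accepted vectors $\phi_\ell^t$.

\begin{lemma}[Design Matrix Properties]\label{lem:design}
For every $\ell\ge1$ the following hold.
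\begin{enumerate}
\item[(a)] $a_{\ell,j}(t)\le2Q\,a_{\ell-1,j}(t)$ and $\pi_{\ell,j}(t)\le2^M$.
\item[(b)] $\|G_\ell\Phi_\ell\|\le2$. Summing over received rows, $\sum_t\|\phi_\ell^t\|^2\le16Q^2W_{\ell-1}$.
\item[(c)] Suppose $(j,b)$ is tested in round $t$, and restrict all sequences to rounds up to $t$. Then the parent $\tau$ has been issued, $\|h\|\ge2^{b-1}$ and $|\ip{h}{z_{\ell,j}}|\ge2^{b-1}\|h\|$. Column $\tau$ of $G_\ell\Phi_\ell$ is a multiple of $h$ of norm at least $\sqrt{w_{\ell-1}(\tau)}/Q$.
\item[(d)] Every weight is at most $4Q^2F$.
\end{enumerate}
\end{lemma}

The second property is where the perturbation enters.

\begin{lemma}[Support Columns Stay Short]\label{lem:short}
For every $j\in S$, we have $\E\max\{1,\sigma\pi_{N,j}(T)\}\lesssim1$, with a constant that does not depend on $c_0$.
\end{lemma}

\begin{theorem}[Online Prediction Bound]\label{thm:online}
For every sequence of rows, every $S$, every $\bar\theta$ and every $\sigma\in(0,1]$,
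\[
\E\sum_{t=1}^T\min\big\{1,(\hat y^t-\ip{x^t}{\theta^*})^2\big\}\le F^c\Big(s+\frac{\|\bar\theta\|_1}{\sigma}+\E\sum_{t=1}^T(\epsilon^t)^2\Big).
\]
The algorithm uses $p^2\Lambda^{O(1)}$ operations per round, and needs no knowledge of $s$, $\sigma$ or $\|\bar\theta\|_1$.
\end{theorem}

Up to the factor $F^c$, this is the slow rate with the column norm $\sqrt T$ replaced by $1/\sigma$.

\subsection{Adversarial Contexts}

Call the contexts \emph{$\Delta$-discrete}, for $0<\Delta\le1$, if in each round and each coordinate, the values of any two arms are either equal or at least $\Delta$ apart. Binary contexts are $1$-discrete. This places no restriction on the correlations between coordinates.

\begin{theorem}[Single Parameter Regret Bounds]\label{thm:single}
Algorithm~\ref{alg:bandit} uses $kp^2\Lambda^{O(1)}$ operations per round and has the following guarantees.
\begin{enumerate}
\item[(a)] For any $\Delta$-discrete contexts, take $\gamma=\min\{1,(s/\sigma)\sqrt{k/(\Delta T)}\}$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
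\[
\Reg(T)\le\frac{F^c}{\delta^2}\cdot\frac{s}{\sigma}\sqrt{\frac{kT}{\Delta}} .
\]
\item[(b)] For any contexts, take $\gamma=\min\{1,(sk/(\sigma T))^{1/3}\}$. Then $\E\,\Reg(T)\le F^c(sk/\sigma)^{1/3}T^{2/3}$.
\end{enumerate}
\end{theorem}

\subsection{Examples}

Since the design is unrestricted, any finite dictionary of features can be absorbed into the contexts, however redundant it is.

\begin{corollary}
Fix $\sigma$ and $\delta$, and let $p,k\le T^{O(1)}$. In each case below, regret $s\sqrt k\,T^{1/2+o(1)}$ is attained in polynomial time with probability $1-\delta$, for every sequence of contexts in $\{0,1\}^p$.
\begin{enumerate}
\item The parameter is $s$-sparse and perturbed as in \eqref{eq:model}.
\item The mean reward is a polynomial of fixed degree with $s$ monomials, whose coefficients are perturbed as in \eqref{eq:model}.
\end{enumerate}
\end{corollary}

\section{Multi Parameter Regret Analysis}\label{sec:multi}

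Now let
\[
f_i^t=\alpha_i+\ip{x_i^t}{\theta_i^*}.
\]
The concatenation $\theta^*=(\theta_1^*,\dots,\theta_k^*)\in\R^{kp}$ follows \eqref{eq:model}. The intercepts are $\alpha_i=\bar\alpha_i+\sigma g_i'$, with adversarial $\bar\alpha_i$ and further independent standard Gaussians $g_i'$. In this section $s$ is the total number of perturbed coefficients, including the $k$ intercepts. The contexts are arbitrary, and in particular the arms may share one context.

We modify Algorithm~\ref{alg:bandit} so that the predictor never sees the intercepts. Begin with one forced sample of each arm. Let $\bar x_i$ and $\bar y_i$ be the average context and reward over the earlier forced samples of arm $i$. The row for arm $i$ is the vector in $\R^{kp}$ with $(x_i^t-\bar x_i)/2$ in block $i$ and zeros elsewhere. Its score is $\bar y_i$ plus twice the prediction at this row. A later forced sample with reward $y$ is fed to the predictor with the label $(y-\bar y_i)/2$.

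\begin{theorem}[Multi Parameter Regret Bound]\label{thm:multi}
Take $\gamma=\min\{1,\sigma^{-1}\sqrt{sk/T}\}$. The modified algorithm runs in polynomial time, and for every context sequence
\[
\E\,\Reg(T)\le F^c\,\frac{\sqrt{skT}}{\sigma}.
\]
The same bound holds when $f_i^t=\alpha_i+\ip{x_i^t}{\theta^*}$ with a common parameter, using the rows $(x_i^t-\bar x_i)/2\in\R^p$.
\end{theorem}

Although the perturbation makes near ties rare, it does not lower the minimax rate. The reason is that the adversary can hide good arms behind rare features.

\begin{proposition}[Lower Bound]\label{prop:lower}
Let $k\ge2$, $s'\ge1$, $T\ge4s'k$, $p\ge\sqrt{s'kT}$ and $\sigma\le c/\sqrt{\log(s'k)}$, with $c$ small enough. In either setting and for every algorithm, there is an instance with binary contexts and $s'+1$ nonzero coefficients, apart from intercepts, on which $\E\,\Reg(T)=\Omega(\sqrt{s'kT})$.
\end{proposition}

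\subsection{Examples}

\begin{corollary}
Let $1/\sigma=T^{o(1)}$ and $p,k\le T^{O(1)}$. The following expected regret is attained in polynomial time for every context sequence.
\begin{enumerate}
\item If each $\theta_i^*$ is $s_0$-sparse, the regret is $k\sqrt{s_0}\,T^{1/2+o(1)}$.
\item If each $\theta_i^*$ is supported on $s_0$ possibly overlapping groups of size $d$, it is $k\sqrt{s_0d}\,T^{1/2+o(1)}$.
\item If each arm's mean reward is a perturbed intercept plus a perturbed combination of $s_0$ out of $T^{O(1)}$ given features with values in $[-1,1]$, it is $k\sqrt{s_0}\,T^{1/2+o(1)}$.
\end{enumerate}
\end{corollary}

\section{Conclusions}\label{sec:conc}

One perturbation of the nonzero coefficients is enough for efficient online sparse regression, and for nearly minimax regret, on adversarial contexts. Several questions remain open. For a single parameter without intercepts, our bound loses a factor $\sqrt s$ and depends polynomially on $1/\delta$ for discrete contexts, and it is only $T^{2/3}$ for general ones. The factor $F^c$ is subpolynomial but large, and we do not know if it can be made polylogarithmic. Finally, the proof uses a finite set of atoms, so it does not cover the low-rank parameters considered in \cite{swb20}.

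\begin{thebibliography}{99}
\bibitem{aps12} Y. Abbasi-Yadkori, D. P\'al and C. Szepesv\'ari. Online-to-confidence-set conversions and application to sparse stochastic bandits. AISTATS, 2012.
\bibitem{bb20} H. Bastani and M. Bayati. Online decision making with high-dimensional covariates. Operations Research, 2020.
\bibitem{clw96} N. Cesa-Bianchi, P. Long and M. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. IEEE Trans. Neural Networks, 1996.
\bibitem{cms07} N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. Machine Learning, 2007.
\bibitem{cms25} G. Chandrasekaran, R. Meka and K. Stavropoulos. Sparse linear regression is easy on random supports. arXiv:2511.06211, 2025.
\bibitem{cck17} V. Chernozhukov, D. Chetverikov and K. Kato. Detailed proof of Nazarov's inequality. arXiv preprint, 2017.
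\bibitem{clrs11} W. Chu, L. Li, L. Reyzin and R. Schapire. Contextual bandits with linear payoff functions. AISTATS, 2011.
\bibitem{dfhprr15} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Preserving statistical validity in adaptive data analysis. STOC, 2015.
\bibitem{fz21} V. Feldman and T. Zrnic. Individual privacy accounting via a R\'enyi filter. NeurIPS, 2021.
\bibitem{fkt15} D. P. Foster, H. Karloff and J. Thaler. Variable selection is hard. COLT, 2015.
\bibitem{fr20} D. J. Foster and A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. ICML, 2020.
\bibitem{ger13} S. Gerchinovitz. Sparsity regret bounds for individual sequences in online linear regression. JMLR, 2013.
\bibitem{gr97} I. Gorodnitsky and B. Rao. Sparse signal reconstruction from limited data using FOCUSS. IEEE Trans. Signal Processing, 1997.
\bibitem{hlw20} B. Hao, T. Lattimore and M. Wang. High-dimensional sparse linear bandits. NeurIPS, 2020.
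\bibitem{hsk96} B. Hassibi, A. Sayed and T. Kailath. $H^\infty$ optimality of the LMS algorithm. IEEE Trans. Signal Processing, 1996.
\bibitem{jr15} J. Jia and K. Rohe. Preconditioning the Lasso for sign consistency. Electronic Journal of Statistics, 2015.
\bibitem{kmrw18} S. Kannan, J. Morgenstern, A. Roth, B. Waggoner and Z. S. Wu. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. NeurIPS, 2018.
\bibitem{kkmr21} J. Kelner, F. Koehler, R. Meka and D. Rohatgi. On the power of preconditioning in sparse linear regression. FOCS, 2021.
\bibitem{kkmr24} J. Kelner, F. Koehler, R. Meka and D. Rohatgi. Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. COLT, 2024.
\bibitem{kw97} J. Kivinen and M. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. Information and Computation, 1997.
\bibitem{lz07} J. Langford and T. Zhang. The epoch-greedy algorithm for contextual multi-armed bandits. NIPS, 2007.
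\bibitem{ls20} T. Lattimore and C. Szepesv\'ari. Bandit Algorithms. Cambridge University Press, 2020.
\bibitem{lit88} N. Littlestone. Learning quickly when irrelevant attributes abound. Machine Learning, 1988.
\bibitem{lwwlc20} Z. Liu, H. Wang, B. Waggoner, Y. Liu and L. Chen. A smoothed analysis of online Lasso for the sparse linear contextual bandit problem. arXiv:2007.08561, 2020.
\bibitem{oiz21} M. Oh, G. Iyengar and A. Zeevi. Sparsity-agnostic Lasso bandit. ICML, 2021.
\bibitem{swb20} V. Sivakumar, Z. S. Wu and A. Banerjee. Structured linear contextual bandits: a sharp and geometric smoothed analysis. ICML, 2020. arXiv:2002.11332.
\bibitem{st04} D. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. JACM, 2004.
\bibitem{zwj14} Y. Zhang, M. Wainwright and M. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. COLT, 2014.
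\end{thebibliography}

\appendix

\section{Background and Preliminaries}

The first lemma collects standard energy bounds for the filter \eqref{eq:lms}, as in \cite{clw96,hsk96}.

\begin{lemma}[Filter Bounds]\label{lem:lms}
Suppose $\|\psi^t\|\le1/2$ for all $t$, and let $\Psi$ have rows $\psi^t$. Then $\|G\|\le2$ and $\|G\Psi\|\le1$. For every $v$, the predictions $\hat v=(I-G)v$ satisfy
\begin{equation}\label{eq:lmsnoise}
\tfrac32\|\hat v\|^2\le2\ip{\hat v}{v}+2\sum_t\|\psi^t\|^2(v^t)^2 .
\end{equation}
\end{lemma}
\begin{proof}
Step $t$ changes $\|u\|^2$ by $2\hat v^t(v^t-\hat v^t)+\|\psi^t\|^2(v^t-\hat v^t)^2$, and these changes have a nonnegative sum. Each is at most $(v^t)^2-(\hat v^t)^2$, so $\|\hat v\|\le\|v\|$ and $\|G\|\le2$. Each is also at most $2\hat v^tv^t-\frac32(\hat v^t)^2+2\|\psi^t\|^2(v^t)^2$, which gives \eqref{eq:lmsnoise}. If $v=\Psi u^*$, step $t$ decreases $\|u-u^*\|^2$ by $(2-\|\psi^t\|^2)((Gv)^t)^2$. Hence $\|G\Psi u^*\|\le\|u^*\|$.
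\end{proof}

The next bound is the Rademacher--Menshov argument.

\begin{lemma}[Prefix Bound]\label{lem:prefix}
Let $A$ have at most $T$ rows, and columns $A_\tau$. For any vector $D$,
\[
\sum_\tau\max_t\Big(\sum_{t'\le t}A_\tau^{t'}D^{t'}\Big)^2\le(1+\log_2T)^2\|A\|^2\|D\|^2 .
\]
\end{lemma}
\begin{proof}
Let $K=1+\log_2T$. Every prefix is a disjoint union of at most $K$ dyadic intervals of length at most $T$. Write $D_J$ for the restriction of $D$ to such an interval $J$. By Cauchy--Schwarz the left side is at most $K\sum_J\|A^\top D_J\|^2$. Each index lies in at most $K$ intervals, which gives the claim.
\end{proof}

We also use Nazarov's inequality \cite{cck17}. If $Y$ is a Gaussian vector with at most $k$ coordinates, arbitrary means, and all variances at least $\rho^2$, then for all $u>0$,
\begin{equation}\label{eq:naz}
\Pr\big(|\max_iY_i|\le u\big)\le2u\,(\sqrt{2\log k}+2)/\rho .
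\end{equation}

\section{Proofs for Online Prediction}

\subsection{Proof of Lemma~\ref{lem:design}}

(a) The filter is lower triangular, has norm at most $2$, and acts on a subsequence of $z_{\ell-1,j}$. This gives the first bound. The second follows from $a_{0,j}(T)\le\kappa_0\sqrt T\le1$ and $(2Q)^N=2^M$.

(b) Let $\Psi_\ell$ have rows $\psi_\ell^t$. Each column of $\Phi_\ell-\Psi_\ell$ has at most one nonzero entry. The rows of this matrix therefore have disjoint supports, and each has norm at most $1/2$. So $\|\Phi_\ell-\Psi_\ell\|\le1/2$, and Lemma~\ref{lem:lms} gives $\|G_\ell\Phi_\ell\|\le1+2\cdot\frac12$.

For $\tau=(j,b)$, the sequence $v_\tau$ vanishes once $a_{\ell-1,j}$ reaches $4Q2^b$. Thus $\sum_t(v_\tau^t)^2\le(4Q2^b)^2$ and $\sum_t(\phi_{\ell,\tau}^t)^2\le16Q^2w_{\ell-1}(\tau)$. Sum over $\tau$.

(c) Write $\tau=(j,b^-)$. A test means that $\pi_{\ell-1,j}(t)<2^b\le a_{\ell,j}(t)$, and in particular $b\ge1$. By (a),
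\[
2^{b^-}\le\pi_{\ell-1,j}(t)<2^b\le4Q\,2^{b^-}.
\]
So $\tau$ has been issued, and $v_\tau$ agrees with $z_{\ell-1,j}$ from the round of issue through round $t$. The earlier part of $z_{\ell-1,j}$ is empty if $b^-=0$, and otherwise has norm less than $2^{b^-}=2^b/(4Q)$. Applying $QG_\ell$ gives $\|z_{\ell,j}-h\|\le2^{b-1}$.

Since $\|z_{\ell,j}\|\ge2^b$, we get $\|h\|\ge2^{b-1}$. Moreover, the projection of $z_{\ell,j}$ on the line through $h$ has length at least $\sqrt{4^b-4^{b-1}}\ge2^{b-1}$. Finally, column $\tau$ of $G_\ell\Phi_\ell$ equals $2^{-b^-}\sqrt{w_{\ell-1}(\tau)}\,h/Q$, and $\|h\|\ge2^{b^-}$.

(d) By (b) and (c), the parent in any test has weight at most $4Q^2$. Every weight is $1/p$, a copy of a weight from the level below, or $F$ times the weight of such a parent. \qed

\subsection{The Conditional Law of the Parameter}

By induction on $\ell$, both the actual and the tentative values satisfy
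\begin{equation}\label{eq:labels}
y_\ell^t=\ip{z_\ell^t}{\theta^*}+\kappa_\ell(\omega^t+n_\ell^t),\qquad n_0=\epsilon,\qquad n_\ell=G_\ell n_{\ell-1}-(I-G_\ell)\omega .
\end{equation}
Let $\mathcal G_\ell^t$ be generated by the whole noise sequence $\omega$ and by the releases of levels $1,\dots,\ell$ in rounds $1,\dots,t$. The labels affect the decisions of the cascade only through releases. An induction over rounds and levels therefore gives two facts.
\begin{itemize}
\item Up to round $t$, the acceptance decisions of level $\ell$, its filter, the sequences $z_\ell,n_\ell,\bar m_\ell,h_\tau$, and the issue times of its tickets are $\mathcal G_{\ell-1}^t$-measurable.
\item Up to round $t$, its forecasts, forwarding decisions and ticket weights are $\mathcal G_\ell^t$-measurable.
\end{itemize}

\begin{lemma}\label{lem:post}
Given $\mathcal G_\ell^t$, the vector $\theta^*$ is Gaussian. For any $\mathcal G_\ell^t$-measurable $v\in\R^p$ and any $j\in S$, the conditional standard deviation of $\ip{v}{\theta^*}$ is at least
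\[
\frac{\sigma|v_j|}{\sqrt{2N}\,\max\{1,\sigma\pi_{\ell,j}(t)\}} .
\]
\end{lemma}
\begin{proof}
Fix $\omega$, which is independent of $\theta^*$. Order the possible releases by round and then by level. Earlier releases determine whether the next one is made. If it is, then by \eqref{eq:labels} it equals $\ip{z}{\theta^*}+o+\xi$, where $z$ and $o$ are determined by earlier releases and $\xi$ is a fresh standard Gaussian. The likelihood is the product of these Gaussian densities. So $\theta_S^*$ is conditionally Gaussian with precision matrix $A=\sigma^{-2}I+\sum z_Sz_S^\top$, where the sum is over the releases made. We have $A_{jj}\le\sigma^{-2}+N\pi_{\ell,j}(t)^2$, and Cauchy--Schwarz gives $v_S^\top A^{-1}v_S\ge v_j^2/A_{jj}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:short}}

Fix $j\in S$ and put $\mu(b)=\max\{1,\sigma2^b\}$. Every weight has the form $F^n/p$ for an integer $n\ge0$. If level $\ell$ issues $(j,b)$ with weight $F^n/p$, define
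\[
K_\ell(b)=\mu(b)\,(4Q)^{-n}.
\]
If it never issues this ticket, let $K_\ell(b)=0$. Let $K_\ell=\sum_{b=0}^MK_\ell(b)$, so that $K_0=1$.

If $(j,b)$ is issued without a test, then $K_\ell(b)=K_{\ell-1}(b)$. If it passes with parent $(j,b^-)$, then $\mu(b)\le4Q\mu(b^-)$ and $n$ increases by one, so $K_\ell(b)\le K_{\ell-1}(b^-)$. In both cases $K_\ell(b)\le K_{\ell-1}$.

If it fails, then $K_\ell(b)=K_{\ell-1}(b')\mu(b)/\mu(b')$. The event that it is tested in round $t$ belongs to $\mathcal G_{\ell-1}^t$. On that event, $b'$ and $K_{\ell-1}(b')$ are also $\mathcal G_{\ell-1}^t$-measurable. By \eqref{eq:labels}, the normalized test statistic is
\[
\frac{\ip{h}{\tilde y_\ell-\bar m_\ell}}{\|h\|}=\ip{v}{\theta^*}+o+\frac{\ip{h}{\xi_\ell}}{\|h\|},
\]
where $v$, $o$ and $h$ are $\mathcal G_{\ell-1}^t$-measurable, and $|v_j|\ge2^{b-1}$ by Lemma~\ref{lem:design}(c). The sequence $\xi_\ell$ is independent of $(\theta^*,\mathcal G_{\ell-1}^t)$.

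Since $\pi_{\ell-1,j}(t)<2^{b'+1}$, Lemma~\ref{lem:post} shows that the statistic is conditionally Gaussian with standard deviation at least $\sigma2^b/(6\sqrt N\mu(b'))$. The conditional probability that it lies in $[-\Lambda,\Lambda]$ is thus at most
\[
\min\Big\{1,\frac{6\sqrt N\Lambda\,\mu(b')}{\sigma2^b}\Big\}\le6\sqrt N\Lambda\,\frac{\mu(b')}{\mu(b)} .
\]
This cancels the factor $\mu(b)/\mu(b')$. The events for different $t$ are disjoint, so summing over $t$ shows that failure contributes at most $6\sqrt N\Lambda\,\E K_{\ell-1}$ to $\E K_\ell(b)$. Therefore
\[
\E K_N\le\big((M+1)(1+6\sqrt N\Lambda)\big)^N\lesssim1 .
\]

By Lemma~\ref{lem:design}(d), every exponent $n$ is at most $R=\log(4Q^2Fp)/\log F\le c\Lambda/\log F$. Applying this to the last ticket of column $j$ at level $N$ gives $\max\{1,\sigma\pi_{N,j}(T)\}\le2(4Q)^RK_N$. Finally $qR\le c\log F$, so $(4Q)^R\lesssim1$. \qed

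\subsection{Proof of Theorem~\ref{thm:online}}

Each level runs $O(pM)$ copies of \eqref{eq:lms} in dimension $p(M+1)$, and the tests use running sums. This gives the operation count.

The event $\max_t|\omega^t|>\Lambda$ has probability at most $1/(2T)$, so it contributes at most $1$ to the loss. We condition on its complement. The noise variables remain independent of each other and of $\theta^*$, and now $|\omega^t|\le\Lambda$ and $|\E\omega^t|\le1/T$. The quantity $\mathcal E=\E\sum_t(\epsilon^t)^2$ at most doubles. Lemma~\ref{lem:short} still applies, since its proof conditions on $\omega$.

Call a row \emph{lost} if level $N$ does not forward it. Define
\[
s_\sigma=s+\frac{\|\bar\theta\|_1}{\sigma},\qquad
U=\E\Big[\#\{\text{lost rows}\}+\sum_{\ell,t}\|\phi_\ell^t\|^2\Big],\qquad
V=s_\sigma+\frac{U+\mathcal E}{\nu^2}.
\]
By Lemma~\ref{lem:design}, $U$ is finite. In Steps 1 to 3 we prove $U\lesssim V$, with constants that do not depend on $c_0$.

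\medskip\noindent{\bf 1. The noise.}
Let $\mathcal F^t$ be generated by $\theta^*$ and all $\omega^{t'},\xi_\ell^{t'}$ with $t'\le t$. The tentative values of $z_\ell^t$, $m_\ell^t$, $n_\ell^t$ and $h_\tau^t$ are $\mathcal F^{t-1}$-measurable. Acceptance can depend on $\omega^t$, so it may bias the noise. Let $I_\ell^t$ indicate that level $\ell$ accepts row $t$, and put
\[
\beta_\ell^t=\E[\omega^t\mid\mathcal F^{t-1},I_\ell^t=1],\qquad
\zeta_\ell^t=\xi_\ell^t+\kappa_\ell(\omega^t-\beta_\ell^t),\qquad
d_\ell^t=\kappa_\ell(n_\ell^t+\beta_\ell^t).
\]
Set $\beta_\ell^t=0$ if acceptance has conditional probability zero. Then
\[
\tilde y_\ell^t=\ip{z_\ell^t}{\theta^*}+d_\ell^t+\zeta_\ell^t .
\]
Acceptance does not depend on $\xi_\ell^t$, and $2\Lambda\kappa_\ell\le1$. So, given $\mathcal F^{t-1}$ and $I_\ell^t=1$, the variable $\zeta_\ell^t$ is centered and satisfies
\begin{equation}\label{eq:mgf}
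\E e^{u\zeta_\ell^t}\le e^{u^2}\qquad(u\in\R).
\end{equation}

Let $\varpi=\Pr(I_\ell^t=1\mid\mathcal F^{t-1})$. Splitting $\E\omega^t$ according to $I_\ell^t$ gives $\varpi|\beta_\ell^t|\le1/T+\Lambda(1-\varpi)$. Also $|\beta_\ell^t|\le\Lambda$, and every row that is not accepted is lost. Hence, over accepted rows,
\[
\E\|\beta_\ell\|^2\le\Lambda+\Lambda^2U .
\]

Next apply \eqref{eq:lmsnoise} to $\hat\omega=(I-G_\ell)\omega$. The tentative $\hat\omega^t$ is $\mathcal F^{t-1}$-measurable, so
\[
2\E\ip{\hat\omega}{\omega}=2\E\ip{\hat\omega}{\beta_\ell}\le\tfrac12\E\|\hat\omega\|^2+2\E\|\beta_\ell\|^2 .
\]
This yields $\E\|\hat\omega\|^2\le2\E\|\beta_\ell\|^2+2\Lambda^2U$. By \eqref{eq:labels}, $\|n_\ell\|^2\le8\|n_{\ell-1}\|^2+2\|\hat\omega\|^2$. Since $8^N\lesssim1$ and $\kappa_\ell\le1/\nu$,
\begin{equation}\label{eq:noise}
\E\|n_\ell\|^2\lesssim1+U+\mathcal E,\qquad \E\|d_\ell\|^2\lesssim V .
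\end{equation}

\medskip\noindent{\bf 2. The forecasts.}
Let $e_\ell^t=\ip{z_\ell^t}{\theta^*}-m_\ell^t$. Call a row \emph{withheld} by a level if it is accepted but not forwarded. We claim that
\begin{equation}\label{eq:forecast}
\E\Big[\#\{\text{rows withheld by level }\ell\}+\sum_{t\text{ forwarded by level }\ell}(e_\ell^t)^2\Big]\lesssim V .
\end{equation}
For $\ell=0$ the left side is at most $\kappa_0^2T\,\E\|\theta^*\|_1^2\le2$. Now fix $\ell\ge1$ and drop it from the notation.

We begin with the usual analysis of a multiplicative update \cite{kw97,cms07}. Define $u\ge0$ by $u_{j,b,\mathrm{sign}\,\theta_j^*}=2^b|\theta_j^*|$ for $b\le\lceil\log_2\max\{1,a_j(T)\}\rceil$, with all other coordinates zero. Then $\ip{u}{\chi^t}=\ip{z^t}{\theta^*}$. The coordinates of $u$ belonging to $j$ sum to at most $4|\theta_j^*|\pi_{N,j}(T)$.

Each coordinate $\iota$ satisfies $\sum_t(\chi_\iota^t)^2\le1$. Let $\lambda$ be the final vector. The update rule, together with $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, gives
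\[
\sum_tm^tr^t=2\Lambda(\|\lambda\|_1-1),\qquad \sum_t\chi_\iota^tr^t\le2\Lambda\big(\log(P\lambda_\iota)+\tfrac14\big).
\]
Using $u_\iota\log(\lambda_\iota/u_\iota)\le\lambda_\iota-u_\iota$, we obtain
\[
\sum_te^tr^t\le2\Lambda\Big(1+\sum_\iota u_\iota\log(Pu_\iota)\Big)
\le c\Lambda^2\Big(1+\sum_{j\in S}|\theta_j^*|(1+|\theta_j^*|)\,\pi_{N,j}(T)\Big).
\]
On $\{|g_j|\le\Lambda\}$ we have $|\theta_j^*|\le|\bar\theta_j|+\sigma\Lambda$, and Lemma~\ref{lem:short} gives $\E\pi_{N,j}(T)\lesssim1/\sigma$. The complementary event contributes at most $1$ to the $j$th summand, because $\pi_{N,j}\le e^{c\Lambda}$. Therefore
\begin{equation}\label{eq:linear}
\E\sum_te^tr^t\lesssim s_\sigma .
\end{equation}

To bound this sum from below, condition on $\mathcal F^{t-1}$ and on acceptance, and drop $t$. The mean of $r$ is $\varphi(e+d)$, where $\varphi(x)$ is the mean of $x+\zeta$ clipped to $[-\Lambda,\Lambda]$. The function $\varphi$ is nondecreasing and $1$-Lipschitz. By \eqref{eq:mgf}, its slope on $[-1,1]$ is at least $1/2$, and $|\varphi(0)|\le1/(4T)$. With $\vartheta=|d|+|\varphi(0)|$, we have
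\begin{equation}\label{eq:curv}
e\,\varphi(e+d)\ge\tfrac14\min\{1,e^2\}-24\vartheta^2 .
\end{equation}
There are three cases to check.
\begin{itemize}
\item If $4\vartheta\le\min\{1,|e|\}$, the left side is at least $|e|(\frac12\min\{1,|e|\}-\vartheta)\ge\frac14\min\{1,e^2\}$.
\item If $|e|<4\vartheta$, the left side is at least $-20\vartheta^2$, and $e^2/4\le4\vartheta^2$.
\item If $|e|\ge4\vartheta>1$, then $e+d$ has the sign of $e$ and size at least $3/4$. The left side is nonnegative and the right side is negative.
\end{itemize}
Combining \eqref{eq:noise}, \eqref{eq:linear} and \eqref{eq:curv} gives $\E\sum_t\min\{1,(e^t)^2\}\lesssim V$ over accepted rows.

An accepted row is forwarded exactly when $|e+d+\zeta|\le\Lambda$. This implies
\[
\one\{\text{withheld}\}+e^2\,\one\{\text{forwarded}\}\le16\Lambda^2\min\{1,e^2\}+16d^2+4\zeta^2\,\one\{|\zeta|>\Lambda/2\}.
\]
Indeed, a withheld row has $|e|>\Lambda/4$, $|d|>\Lambda/4$ or $|\zeta|>\Lambda/2$. A forwarded row with $|e|>4\Lambda$ has $|d|\ge|e|/4$ or $|\zeta|\ge|e|/2$. The last term has mean at most $1/T$ by \eqref{eq:mgf}. This proves \eqref{eq:forecast}.

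\medskip\noindent{\bf 3. The total weight.}
Over the rows accepted by level $\ell$, put
\[
D_\ell=\tilde y_\ell-\bar m_\ell-\zeta_\ell=QG_\ell e_{\ell-1}+d_\ell .
\]
All these rows were forwarded by level $\ell-1$. So \eqref{eq:noise} and \eqref{eq:forecast} give $\E\|D_\ell\|^2\lesssim V$.

Fix $\ell$ and $\tau$, and let $h$ run through the prefixes of $h_\tau$. By \eqref{eq:mgf}, $\exp(u\ip{h}{\zeta_\ell}-u^2\|h\|^2)$ is an $\mathcal F^t$-supermartingale for each $u\in\R$. For each $b$, the maximal inequality gives
\[
\Pr\big(\text{some prefix has }\|h\|\le2^b\text{ and }|\ip{h}{\zeta_\ell}|\ge\Lambda2^b/4\big)\le2e^{-\Lambda^2/64}.
\]
Every test has $1\le\|h\|\le2^M$. Take a union bound over $\ell$, $\tau$ and $0\le b\le M$. Outside an event of probability $e^{c\Lambda-\Lambda^2/64}$, all tests satisfy $|\ip{h}{\zeta_\ell}|\le\Lambda\|h\|/2$. The exceptional event contributes at most $1$ to $\E W_\ell$, by Lemma~\ref{lem:design}(d).

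Outside that event, a pass implies $|\ip{h}{D_\ell}|\ge\|h\|$. By Lemma~\ref{lem:design}(c), some prefix of the parent's column of $G_\ell\Phi_\ell$ then has inner product at least $\sqrt{w_{\ell-1}(\tau)}/Q$ with $D_\ell$, in absolute value. By Lemmas~\ref{lem:design}(b) and~\ref{lem:prefix}, the parents of passed tests have total weight at most $c\Lambda^2Q^2\|D_\ell\|^2$. Each column has at most $M+1$ tickets per level, so
\[
W_\ell\le(M+1)\big(W_{\ell-1}+cF\Lambda^2Q^2\|D_\ell\|^2\big).
\]
Since $W_0=1$ and $(M+1)^N\lesssim1$, we get $\E W_\ell\lesssim V$.

Lemma~\ref{lem:design}(b) now gives $\E\sum_{\ell,t}\|\phi_\ell^t\|^2\lesssim V$. A lost row is either withheld by some level or has $\|\phi_\ell^t\|>1/2$ at some level. Together with \eqref{eq:forecast}, this proves $U\lesssim V$.

\medskip\noindent{\bf 4. The prediction error.}
We have shown that $U\le F^c(s_\sigma+(U+\mathcal E)/\nu^2)$, with $c$ independent of $c_0$. Choose $c_0$ so that $\nu^2\ge2F^c$. Then $U\lesssim s_\sigma+\mathcal E$, and hence $V\lesssim s_\sigma+\mathcal E$.

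Comparing $y_N^t=y^t/\nu-o^t$ with \eqref{eq:labels} gives
\[
\hat y^t-\ip{x^t}{\theta^*}=\epsilon^t-\nu e_N^t-n_N^t .
\]
Each lost row costs at most $1$. By \eqref{eq:noise} and \eqref{eq:forecast}, the other rows have expected total squared error $\lesssim\mathcal E+\nu^2V+U$. Since $\nu=F^{c_0}$, the theorem follows. \qed

\section{Proofs for the Single Parameter Setting}

\begin{proof}[Proof of Lemma~\ref{lem:margin}]
Let $\bar\eta_i^2=\E\eta_i^2$. Outside an event of probability $2ke^{-\Lambda^2/2}\le1/T$, we have $|\eta_i|\le2\Lambda\bar\eta_i$ for all $i$. Let $H_i$ be the maximum of $f_{i'}-f_i$ over those $i'$ for which this difference does not vanish identically.

Suppose that the regret $f_{i^*}-f_{\hat\imath}$ is positive, where $i^*$ is optimal. Choose $i\in\{i^*,\hat\imath\}$ with the larger $\bar\eta_i$. The regret is at most $|\eta_{i^*}|+|\eta_{\hat\imath}|\le4\Lambda\bar\eta_i$. For either choice of $i$, the value $|H_i|$ is at most the regret. By \eqref{eq:naz}, the expectation in the lemma is therefore at most
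\[
\frac1T+\sum_i\min\{1,4\Lambda\bar\eta_i\}\,\Pr(|H_i|\le4\Lambda\bar\eta_i)\le\frac1T+\frac{c\Lambda^3}{\rho}\sum_i\min\{1,\bar\eta_i^2\}.
\]
A Gaussian satisfies $\E\eta_i^4\le3\bar\eta_i^4$. The Paley--Zygmund inequality then gives $\min\{1,\bar\eta_i^2\}\le c\,\E\min\{1,\eta_i^2\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Let $\eta_i^t$ be the score of arm $i$ minus $f_i^t$. Let $L^t$ be the regret of the highest-scoring arm, truncated at $1$. The Gaussians $f_i^t$ have second moment at most $1$, so rounds with $\max_i|f_i^t|>\Lambda$ contribute at most $1$ to the expected regret. Hence, for any event $A$,
\begin{equation}\label{eq:reg}
\E[\Reg(T)\one_A]\le1+2\Lambda\Big(\gamma T+\sum_t\E[L^t\one_A]\Big).
\]
If $\gamma=1$, both claims follow from this bound. Assume $\gamma<1$.

Given the times and arms of the forced samples, the predictor receives a fixed sequence of at most $T$ rows. Theorem~\ref{thm:online} applies, after padding with zero rows. The choice to force arm $i$ in round $t$ has probability $\gamma/k$ and is independent of $\eta_i^t$. Since $s_\sigma\le2s/\sigma$,
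\begin{equation}\label{eq:allarms}
\E\sum_{t,i}\min\{1,(\eta_i^t)^2\}\lesssim\frac{sk}{\sigma\gamma}.
\end{equation}

For (b), use $L^t\le2\max_i\min\{1,|\eta_i^t|\}$ and Cauchy--Schwarz. This gives $\E\,\Reg(T)\lesssim1+\gamma T+\sqrt{skT/(\sigma\gamma)}$, and the choice of $\gamma$ gives the claim.

For (a), let $\Pi^t$ be the value of $\max_{j\in S}\max\{1,\sigma\pi_{N,j}\}$ at the start of round $t$. It is nondecreasing in $t$. By Lemma~\ref{lem:short} and Markov's inequality, the event $A=\{\Pi^T\le\Pi\}$ has probability at least $1-\delta/2$ for some $\Pi\lesssim s/\delta$.

Condition on the times and arms of the forced samples, on all reward noise, and on the releases made before round $t$. This fixes $\Pi^t$. It also makes each score an affine function of past labels, and hence of $\theta^*$. By Lemma~\ref{lem:post}, the variables $(f_i^t,\eta_i^t)_i$ are jointly Gaussian.

Two contexts either agree on $S$ or differ by at least $\Delta$ in some coordinate of $S$. On $\{\Pi^t\le\Pi\}$, Lemma~\ref{lem:post} therefore verifies the hypothesis of Lemma~\ref{lem:margin} with $\rho=\sigma\Delta/(\sqrt{2N}\,\Pi)$. Since $A\subseteq\{\Pi^t\le\Pi\}$, equations \eqref{eq:reg} and \eqref{eq:allarms} give
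\[
\E[\Reg(T)\one_A]\lesssim1+\gamma T+\frac{s^2k}{\delta\sigma^2\Delta\gamma}\lesssim\frac{s}{\delta\sigma}\sqrt{\frac{kT}{\Delta}} .
\]
Markov's inequality at level $\delta/2$ completes the proof.
\end{proof}

\section{Proofs for the Multi Parameter Setting}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
As before, we may assume $\gamma<1$. Let $\bar\omega_i$ be the average noise in the earlier forced samples of arm $i$. The label fed to the predictor is
\[
\tfrac12(y-\bar y_i)=\ip{\tfrac12(x_i^t-\bar x_i)}{\theta_i^*}-\tfrac12\bar\omega_i+\tfrac12\omega^t .
\]
Condition on the times and arms of the forced samples, and on the noise in the first $k$ rounds. This is then the setting of Theorem~\ref{thm:online} in dimension $kp$, with $\epsilon^t=-\bar\omega_i/2$. An average of $n$ noise variables has second moment at most $1/n$, so $\E\sum_t(\epsilon^t)^2\le k(1+\log T)$.

The score error $\eta_i^t$ equals $\bar\omega_i$ plus twice the prediction error at the row of arm $i$. Since $s\ge k$, the bound \eqref{eq:allarms} holds again for the rounds $t>k$.

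Neither the labels nor the score errors depend on the intercepts. Condition on everything except the intercepts. The errors are then constants, and the $f_i^t$ are independent Gaussians of variance $\sigma^2$. Lemma~\ref{lem:margin} applies with $\rho=\sigma$. Adding the first $k$ rounds to \eqref{eq:reg}, we get
\[
\E\,\Reg(T)\lesssim k+\gamma T+\frac{sk}{\sigma^2\gamma}\lesssim\frac{\sqrt{skT}}{\sigma}.
\]
The argument for a common parameter is the same, in dimension $p$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We use a direct sum of search problems, as is usual for sparse bandits \cite{ls20}. Let $J=\lfloor\sqrt{T/(s'k)}\rfloor\ge2$. Divide the first $s'J^2k\le T$ rounds into $s'$ segments, each made of $J$ blocks of $Jk$ rounds.

Arm $1$ always has a feature of its own, with unperturbed coefficient $1/4$. Each pair of a block and an arm $i\ge2$ also has a feature of its own, which is active only for that arm during that block. This uses $1+s'J(k-1)\le p$ features. In each segment, independently choose one of its $n=J(k-1)$ pairs uniformly at random, and give this special pair the coefficient $1/2$. All other coefficients and all unperturbed intercepts are zero. Each feature belongs to a single arm, so the instance fits both settings.

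Index the perturbations of the special coefficients by segment, so that they are independent of the special pairs. With probability at least $1/2$, all perturbations have size at most $1/40$. On this event every suboptimal play costs at least $1/8$.

Fix a segment and all randomness except the choice of its special pair. Run the algorithm as if this segment had no special pair. List the first $\lfloor n/2\rfloor$ distinct pairs that it plays in the segment, or all of them if there are fewer. With probability at least $1/2$, the special pair is not on the list. The real run then agrees with this one until the list is full or the segment ends.

In the first case the algorithm has made at least $\lfloor n/2\rfloor$ suboptimal plays. In the second it has missed the special arm for all $Jk$ rounds of its block. Each segment therefore costs $\Omega(Jk)$ in expectation, for a total of $\Omega(\sqrt{s'kT})$. Some fixed choice of special pairs attains this average.
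\end{proof}

\end{document}
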